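# Gaussian pseudo-maximum likelihood estimation of fractional time series models with heavy tails and unrestricted memory parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional sum of squares estimate of a parametric fractional model is known to be consistent and asymptotically normal when the memory parameters lie in a given compact set and the innovations have enough moments. We show that, for independent and identically distributed innovations, it is consistent over the whole real line under a logarithmic moment condition, with no centring and no assumption on the shape of the tails. For tail index $\alpha<2$ we find its limit distribution. The rate is $(n/\log n)^{1/\alpha}$ if $\alpha>1$, $n/\log^2n$ if $\alpha=1$, and $n$ if $\alpha<1$. For a multivariate model with martingale difference innovations, we prove that the determinant criterion, minimized over all real memory vectors, gives a strongly consistent estimate under second moments. Second moments also suffice for asymptotic normality when the conditional covariance is constant.

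## 1. Introduction

Fractional models place short memory, long memory, unit roots and overdifferencing on one scale, indexed by a real memory parameter $\delta_0$. The observable series is

$$x_t=\Delta^{-\delta_0}\{u_t1(t>0)\},\qquad u_t=\theta(L;\varphi_0)\varepsilon_t=\sum_{j=0}^\infty\theta_j\varepsilon_{t-j},\tag{1.1}$$

where $L$ is the lag operator, $\Delta=1-L$, the function $\theta$ is known, and $\varphi_0$ is an unknown $p\times1$ vector. A rational $\theta$ gives the FARIMA model. For $\tau=(\delta,\varphi')'$, put

$$\varepsilon_t(\tau)=\Delta^\delta\theta^{-1}(L;\varphi)x_t,\qquad R_n(\tau)=\frac1n\sum_{t=1}^n\varepsilon_t^2(\tau).$$

The conditional sum of squares estimate $\hat\tau$ is any measurable minimizer of $R_n$ over $\mathcal T=\mathcal I\times\Psi$. Here $\Psi\subset\mathbb R^p$ is compact, $\tau_0\in\mathcal T$, and $\mathcal I$ is a closed interval, **which may be $\mathbb R$**. Under A1 below the minimum exists once a nonzero observation precedes time $n$, because then $R_n(\tau)\to\infty$ as $|\delta|\to\infty$.

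For stationary series with $0<\delta_0<1/2$, Robinson [14] proved strong consistency and asymptotic normality, building on Hannan [6]. Beran [1] advocated the estimate for nonstationary series. Hualde and Robinson [8] proved weak consistency and asymptotic normality for every compact $\mathcal I$, assuming martingale difference innovations whose first four conditional moments are finite and constant. For vector series they used a Newton step from a preliminary estimate, and Nielsen [12] later treated the multivariate minimizer itself. Heteroskedasticity was admitted in [4] and deterministic trends in [7]. Innovations that are merely uncorrelated were admitted in [3], within the stationary region. All these papers assume a compact parameter set and at least a finite variance.

For infinite variance the closest work concerns the Whittle estimate. Mikosch, Gadrich, Klüppelberg and Adler [11] covered ARMA models. Kokoszka and Taqqu [10] covered stationary FARIMA models with tail index $1<\alpha<2$ and $0<\delta_0<1-1/\alpha$.

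We improve on these results in three respects.

* Theorem 2.1 gives consistency over $\mathbb R$ in FARIMA models for every nondegenerate i.i.d. innovation sequence with a logarithmic moment. The mean need not exist, and need not vanish if it does.
* Theorem 2.3 gives limit laws for every real $\delta_0$ and every $0<\alpha<2$, under symmetry when $\alpha=1$. For $\alpha\le1$ both the rates and the limits differ from those in [10, 11].
* Theorem 3.1 gives strong consistency of the multivariate estimate with no restriction on the memory vector. Together with Theorem 2.2, it also removes the fourth moments from the central limit theory of [8].

Section 2 treats the univariate model and Section 3 the multivariate one. Section 4 contains further comments. Section 5 states and proves the lemmas.

## 2. Consistency and limit distributions

Let $\mathcal A$ be the space of scalar or matrix functions that are continuous on $|z|\le1$, analytic inside, and have real Taylor coefficients. It carries the supremum norm $\|\cdot\|_\infty$, and polynomials are dense in it. For a power series $f=\sum f_jz^j$ and sequences $y,\tilde y$ indexed by $t\ge1$, write

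$$(fy)_t=\sum_{j=0}^{t-1}f_jy_{t-j},\qquad \langle y,\tilde y\rangle_n=\sum_{t=1}^ny_t\tilde y_t',\qquad \|y\|_n^2=\sum_{t=1}^n|y_t|^2.$$

In this notation $\varepsilon$ and $u$ retain only their terms with $t\ge1$, and $L$ and $\Delta^d$ stand for $z$ and $(1-z)^d$. Parseval's identity, applied after setting $y_t=0$ for $t>n$, gives

$$\|fy\|_n\le\|f\|_\infty\|y\|_n.\tag{2.1}$$

We often apply this to

$$g_\rho(z)=\frac{(1+\rho)(1-z)}{2(1-\rho z)},\qquad 0<\rho<1.$$

We have $\|g_\rho\|_\infty=1$, since $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ on the unit circle. As $\rho\uparrow1$, $g_\rho\to1$ uniformly on the closed disc outside any neighborhood of $z=1$.

Generic positive constants are denoted $K$ and $c$. In pathwise arguments they may depend on the realization. The $\sigma$-field generated by $\varepsilon_s$, $s\le t$, is $\mathcal F_t$.

### 2.1. Consistency of $\hat\tau$

**A1.** The function $\theta(z;\varphi)$ is continuous and nonzero on $\{|z|\le1\}\times\Psi$, with $\theta(\cdot;\varphi)\in\mathcal A$ and $\theta(0;\varphi)=1$. If $\varphi\ne\varphi_0$, then $\theta(\cdot;\varphi)\ne\theta(\cdot;\varphi_0)$.

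This follows from A1 of [8] and the uniform coefficient bound (2.1) used there. No smoothness in $z$ on the circle is required.

**A2.** One of the following holds.

(a) The $\varepsilon_t$ are strictly stationary, ergodic and uncorrelated, with mean zero and variance $\sigma_0^2\in(0,\infty)$.

(b) The $\varepsilon_t$ are i.i.d. and nondegenerate, $\delta_0$ is not the right endpoint of $\mathcal I$, and

$$\sum_{t\ge1}\sum_{j\ge t}|\theta_j\varepsilon_{t-j}|<\infty\quad\text{a.s.}\tag{2.2}$$

If $\mathcal I$ is unbounded, then also $E\log^+|\varepsilon_0|<\infty$.

Condition (2.2) is automatic for finite moving averages. It follows from the logarithmic moment when the $\theta_j$ decay geometrically, as in FARIMA models. It also holds if $E|\varepsilon_0|^\beta<\infty$ and $\sum j|\theta_j|^\beta<\infty$ for some $0<\beta\le1$.

**Theorem 2.1.** *Let (1.1) and A1 hold. Then $\hat\tau\to\tau_0$ almost surely under A2(a), and in probability under A2(b).*

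*Proof.* Put $\theta_*=\theta(\cdot;\varphi_0)$, $d=\delta-\delta_0$, $e_t=\varepsilon_t(\tau_0)$ and $w_t=\sum_{j\ge t}\theta_j\varepsilon_{t-j}$. Then

$$e=\varepsilon+v,\qquad v=\theta_*^{-1}w,\qquad \varepsilon(\tau)=f_\tau e,\qquad f_\tau=\Delta^d\theta_*/\theta(\cdot;\varphi).\tag{2.3}$$

We first find $s_n$, and an a.s. bounded sequence $\gamma_n$, such that

$$s_n^{-2}\langle L^je,L^ke\rangle_n-1(j=k)-\gamma_n\to0,\qquad j,k\ge0.\tag{2.4}$$

For unbounded $\mathcal I$ we also show that $\limsup|e_t|^{1/t}\le1$ a.s., and find integers $N_n\le n$ such that

$$s_n^{-2}\sum_{t=n-N_n+1}^ne_t^2\to0,\qquad \frac{\log(2+s_n)}{N_n}\to0.\tag{2.5}$$

Convergence is in the mode asserted by the theorem. By (2.1) and the Cauchy–Schwarz inequality, it suffices to verify these properties for $\varepsilon$ in place of $e$, and to show that $\|w\|_n=o(s_n)$ a.s.

*Proof of (2.4) and (2.5) under A2(a).* Take $s_n^2=n\sigma_0^2$, $\gamma_n=0$ and $N_n=\lceil n^{1/2}\rceil$. The properties of $\varepsilon$ follow from the ergodic theorem. If $P$ is a polynomial with $\|\theta_*-P\|_\infty\le\eta$, then for $t>\deg P$,

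$$w_t=\Big(u_t-\sum_jP_j\varepsilon_{t-j}\Big)-((\theta_*-P)\varepsilon)_t.$$

The first term is stationary and ergodic, with variance at most $\eta^2\sigma_0^2$. Applying (2.1) to the second gives $\limsup\|w\|_n/s_n\le2\eta$ a.s., and $\eta$ is arbitrary.

*Proof of (2.4) and (2.5) under A2(b).* Let $\bar\varepsilon$ be the sample mean, and take

$$s_n^2=\sum_{t=1}^n(\varepsilon_t-\bar\varepsilon)^2,\qquad \gamma_n=n\bar\varepsilon^2/s_n^2,\qquad y_t=(\varepsilon_t-\bar\varepsilon)/s_n,$$

with $\gamma_n=y_t=0$ if $s_n=0$. Since $s_n^2\ge\frac12\sum_{i\le n/2}(\varepsilon_{2i}-\varepsilon_{2i-1})^2$, we have $\liminf s_n^2/n>0$ a.s. Hence $\|w\|_n=o(s_n)$, by (2.2).

Choose $M$ with $\Pr(|\varepsilon_0|\le M)>1/2$. Almost surely, for large $n$, either $|\bar\varepsilon|\le2M$ or $s_n^2\ge n\bar\varepsilon^2/8$. Thus $\gamma_n$ is bounded.

We now use permutation moments, as in [15]. The $y_t$ are exchangeable and sum to zero, and their squares sum to one when $s_n>0$. Therefore $Ey_1^2\le1/n$, and

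$$|Ey_1^2y_2y_3|\le Ey_1^2y_2^2\le\frac1{n(n-1)},\qquad (n-3)Ey_1y_2y_3y_4=-3Ey_1^2y_2y_3.$$

For $j\ne k$, all but $O(n)$ terms of $\langle L^jy,L^ky\rangle_n^2$ have four distinct indices, and no index occurs more than twice. Its mean is therefore $O(1/n)$. Also $\|L^jy\|_n\to_p1$. Substituting $\varepsilon_t/s_n=y_t+\bar\varepsilon/s_n$ gives (2.4), because $\sum y_t=0$ makes the cross terms $O(|\bar\varepsilon|/s_n)=O(n^{-1/2})$.

The same substitution gives the first part of (2.5) for any deterministic $N_n=o(n)$. The logarithmic moment and the Borel–Cantelli lemma give $\log^+|\varepsilon_n|=o(n)$ and $\log(2+s_n)=o(n)$ a.s. We can therefore choose $N_n=o(n)$ to satisfy the second part as well.

*Completion of the proof.* Under A2(b), every subsequence has a further subsequence along which these countably many limits hold a.s. In both cases it therefore suffices to work with one realization on which they hold.

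We have

$$\limsup nR_n(\hat\tau)/s_n^2\le1.\tag{2.6}$$

Under A2(a), this follows by comparison with $\tau_0$. Under A2(b), compare with $(\delta_0+\eta,\varphi_0')'$ for small $\eta>0$. The filter $\Delta^\eta$ belongs to $\mathcal A$ and vanishes at $1$. By Lemma 1(i), the normalized criterion there converges to $(2\pi)^{-1}\int_{-\pi}^\pi|1-e^{i\lambda}|^{2\eta}d\lambda$, which tends to one as $\eta\downarrow0$.

If $\hat\tau\not\to\tau_0$, then along a subsequence either $|\hat\delta|\to\infty$ or $\hat\tau\to\tau\ne\tau_0$. By A1 and (2.1),

$$nR_n(\hat\tau)\ge c\|\Delta^{\hat\delta-\delta_0}e\|_n^2,$$

so Lemma 2(i) shows that the first alternative contradicts (2.6).

In the second, take an integer $D>|\delta-\delta_0|$. Then $g_\rho^Df_{\hat\tau}\to g_\rho^Df_\tau$ in $\mathcal A$, and these functions vanish at $1$. By (2.1) and Lemma 1(i),

$$\frac{nR_n(\hat\tau)}{s_n^2}\ge\frac{\|g_\rho^Df_{\hat\tau}e\|_n^2}{s_n^2}\to\sum_{j\ge0}(g_\rho^Df_\tau)_j^2.$$

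Letting $\rho\uparrow1$, Fatou's lemma and (2.6) give $\sum_j(f_\tau)_j^2\le1$. Since $f_\tau(0)=1$, this forces $f_\tau\equiv1$. The behavior at $z=1$ then gives $\delta=\delta_0$, and A1 gives $\varphi=\varphi_0$, a contradiction. ∎

The multiplier $g_\rho$ acts as a causal counterpart of Hannan's [6] device of adding a small constant to the spectral density. It avoids the separate treatment of the region near $\delta_0-1/2$ needed in [8, 12].

### 2.2. Asymptotic normality of $\hat\tau$

**A3.** (i) $\tau_0$ is interior to $\mathcal T$.

(ii) The first two derivatives of $\theta(z;\varphi)$ in $\varphi$ exist and are jointly continuous for $|z|\le1$ and $\varphi$ near $\varphi_0$.

(iii) The matrix $A=\sum_{j\ge1}m_jm_j'$ is nonsingular, where

$$m(z)=\sum_{j\ge1}m_jz^j=\frac{\partial f_\tau(z)}{\partial\tau}\Big|_{\tau_0},\qquad m_j=(-1/j,\ b_j')'.$$

The $b_j$ and $A$ are those of [8]. We shall also use the following condition, stated so as to cover vectors:

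$$E(|\varepsilon_0|^2\xi^2)\le KE\xi^2\quad\text{for all }\xi\text{ in the closed linear span of the elements of }\varepsilon_{-1},\varepsilon_{-2},\dots.\tag{2.7}$$

It holds if $E(|\varepsilon_0|^2\mid\mathcal F_{-1})$ is bounded. By the Cauchy–Schwarz and Burkholder inequalities, it also holds for stationary martingale differences with finite fourth moments.

**Theorem 2.2.** *Let (1.1), A1, A2(a), A3 and (2.7) hold, with $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $\sum j\theta_j^2<\infty$. Then*

$$n^{1/2}(\hat\tau-\tau_0)\to_dN(0,A^{-1}CA^{-1}),$$

*where $C$ is the covariance matrix of $\xi_t=\sigma_0^{-2}\varepsilon_t\sum_{j\ge1}m_j\varepsilon_{t-j}$. If $E(\varepsilon_t^2\mid\mathcal F_{t-1})=\sigma_0^2$, then $C=A$.*

*Proof.* Theorem 2.1, (2.4), and Lemmas 3 and 4 with $r=1$ give

$$n^{1/2}(\hat\tau-\tau_0)=-\{A^{-1}+o_p(1)\}\Big\{n^{-1/2}\sum_{t=1}^n\xi_t+o_p(1)\Big\}.$$

The $\xi_t$ are stationary ergodic martingale differences, square integrable by (2.7). The central limit theorem for such sequences [2] applies. The last assertion follows by conditioning on $\mathcal F_{t-1}$. ∎

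### 2.3. Limit distribution of $\hat\tau$ under infinite variance

**A4.** For some $0<\alpha<2$, as $x\to\infty$,

$$x^\alpha\Pr(\varepsilon_0>x)\to c_+,\qquad x^\alpha\Pr(\varepsilon_0<-x)\to c_-,\qquad c_++c_-=1.$$

If $\alpha>1$, then $E\varepsilon_0=0$. If $\alpha=1$, then $\varepsilon_0$ is symmetric. Also $b_j=O(j^{-1-\varsigma})$ for some $\varsigma>0$.

The normalization $c_++c_-=1$ is harmless, since $\hat\tau$ is scale invariant. Let $(U_k,J_k)$ be the points of a Poisson process on $(0,1)\times(\mathbb R\setminus\{0\})$ with intensity $du\,\nu(dx)$, where $\nu(x,\infty)=c_+x^{-\alpha}$ and $\nu(-\infty,-x)=c_-x^{-\alpha}$. Put $S_0=\sum J_k^2$, and let $\mathbf a$ be the first column of $A^{-1}$.

**Theorem 2.3.** *Let (1.1), A1, A2(b), A3 and A4 hold.*

*(i) If $1<\alpha<2$, then*

$$\Big(\frac n{\log n}\Big)^{1/\alpha}(\hat\tau-\tau_0)\to_d-\frac1{S_0}A^{-1}\sum_{j\ge1}m_jS_j.$$

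*Here $S_1,S_2,\dots$ are i.i.d. zero-mean $\alpha$-stable variables, independent of $S_0$. Their Lévy measure has right tail $(c_+^2+c_-^2)x^{-\alpha}$ and left tail $2c_+c_-x^{-\alpha}$.*

*(ii) If $\alpha=1$, then, with $V$ standard Cauchy and independent of $S_0$,*

$$\frac n{\log^2n}(\hat\tau-\tau_0)\to_d\frac{\pi V}{4S_0}\,\mathbf a.$$

*(iii) If $0<\alpha<1$, then*

$$n(\hat\tau-\tau_0)\to_d\frac{\mathbf a}{S_0}\sum_{k<l}\frac{J_kJ_l}{|U_k-U_l|},$$

*and the series converges absolutely a.s.*

*Proof.* We use three classical consequences of A4 (see [13]): $\sum_{t\le n}\varepsilon_t=O_p(n^{1/\alpha})$; $n^{-2/\alpha}\|\varepsilon\|_n^2\to_dS_0>0$; and the point process of the $(t/n,\varepsilon_t/n^{1/\alpha})$ converges to that of the $(U_k,J_k)$. In particular, $\gamma_n\to_p0$ and $s_n/\|\varepsilon\|_n\to_p1$ in (2.4).

Given the order statistics of $\varepsilon_1,\dots,\varepsilon_n$, the mean of $\varepsilon_t^2$ is $\|\varepsilon\|_n^2/n$. That of $\varepsilon_s\varepsilon_t$, $s\ne t$, is at most $(\sum\varepsilon_t)^2/\{n(n-1)\}$. The coefficients of $\Delta^{-1/4}$ are positive and $O(j^{-3/4})$, so the conditional mean of $\|\Delta^{-1/4}\varepsilon\|_n^2$ is at most

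$$K\|\varepsilon\|_n^2+Kn^{-1/2}\Big(\sum_{t=1}^n\varepsilon_t\Big)^2=O_p(s_n^2).$$

By (2.2), the $\theta_j$ are absolutely summable, and so are the $w_t$, a.s. Wiener's lemma on reciprocals of absolutely convergent Fourier series gives $\sum|v_t|<\infty$. Thus $\|\Delta^{-1/4}v\|_n=O(1)$, and Lemma 3 applies. Since $\sum|m_j|^2<\infty$, the Young and Cauchy–Schwarz inequalities show that replacing $e$ by $\varepsilon$ changes $\langle me,e\rangle_n$ by $O_p(\|\varepsilon\|_n)$. Consequently,

$$\hat\tau-\tau_0=-\{A^{-1}+o_p(1)\}\frac{Q_n+O_p(\|\varepsilon\|_n)}{\|\varepsilon\|_n^2},\qquad Q_n=\sum_{1\le s<t\le n}m_{t-s}\varepsilon_s\varepsilon_t.\tag{2.8}$$

We normalize $Q_n$ by $(n\log n)^{1/\alpha}$, $n\log^2n$ and $n^{2/\alpha-1}$ in the three cases. Each dominates $n^{1/\alpha}$, so the remainder is negligible.

*A bound for $\alpha\ge1$.* If each $Z_t$ is $\mathcal F_{t-1}$-measurable, then for $x,y>0$,

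$$\Pr\Big(\Big|\sum_{t=1}^n\varepsilon_tZ_t\Big|>x\Big)\le Kyx^{-\alpha}+\Pr\Big(\sum_{t=1}^n|Z_t|^\alpha>y\Big).\tag{2.9}$$

To see this, replace $Z_t$ by $Z_t1(\sum_{s\le t}|Z_s|^\alpha\le y)$, and discard summands exceeding $x$ in modulus. For all $h>0$, A4 gives

$$\Pr(|\varepsilon_0|>h)\le Kh^{-\alpha},\quad |E\varepsilon_01(|\varepsilon_0|\le h)|\le Kh^{1-\alpha},\quad E\varepsilon_0^21(|\varepsilon_0|\le h)\le Kh^{2-\alpha}.$$

Take $h=x/|Z_t|$. A summand is discarded somewhere with probability at most $Kyx^{-\alpha}$. The conditional means of the truncated summands total at most $Kyx^{1-\alpha}$ in modulus, and their conditional variances at most $Kyx^{2-\alpha}$. The Markov and Chebyshev inequalities give (2.9).

Now let $Z_t=\sum_{j=1}^{t-1}q_j\varepsilon_{t-j}$, with constants $q_j$ and $G=\sum|q_j|^\alpha<\infty$. By (2.9) with constant coefficients,

$$\Pr(|Z_t|>x)\le KGx^{-\alpha}.\tag{2.10}$$

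Hence $\Pr(\max_{t\le n}|Z_t|^\alpha>n\log n)\to0$, and $E\min(|Z_t|^\alpha,n\log n)\le1+KG\log n$. Using (2.9) again, with $y=(Gx^\alpha)^{1/2}n\log n$,

$$\limsup_n\Pr\Big(\Big|\sum_{s<t\le n}q_{t-s}\varepsilon_s\varepsilon_t\Big|>x(n\log n)^{1/\alpha}\Big)\le K(G/x^\alpha)^{1/2}.\tag{2.11}$$

*Proof of (i).* Theorem 3.3 of Davis and Resnick [5] applies to i.i.d. variables with balanced regularly varying tails of index $\alpha<2$ and $E|\varepsilon_0|^\alpha=\infty$. It states that the sum of squares and finitely many centred sums of lagged products converge jointly to independent stable variables. Each sum is normalized by the upper $1/n$ quantile of the modulus of its summand.

Under A4, $\Pr(|\varepsilon_1\varepsilon_2|>x)\sim\alpha x^{-\alpha}\log x$. As $E\varepsilon_1\varepsilon_2=0$, the normalized centring constants converge and can be absorbed in the limits. For every $h$, the result therefore reads

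$$\Big(n^{-2/\alpha}\|\varepsilon\|_n^2,\ \big\{(n\log n)^{-1/\alpha}\langle L^j\varepsilon,\varepsilon\rangle_n\big\}_{j=1}^h\Big)\to_d(S_0,S_1,\dots,S_h).$$

Since $\sum|m_j|^\alpha<\infty$, the series $\sum m_jS_j$ converges, and (2.11) shows that lags above $h$ are negligible as $h\to\infty$. With (2.8), this proves (i).

*Proof of (ii).* By (2.11), the last $p$ elements of $Q_n$ are $O_p(n\log n)$. The first is $-\sum\varepsilon_tZ_t$, where $Z_t=\sum_{j=1}^{t-1}\varepsilon_{t-j}/j$. We claim that

$$\frac1{n\log^2n}\sum_{t=1}^n|Z_t|\to_p\frac12.\tag{2.12}$$

In proving this we may replace $\varepsilon_s$ by $\varepsilon_s1(|\varepsilon_s|\le T)$, with $T=n\log^{1/2}n$, since with probability tending to one nothing changes. Altering one innovation by $x$ alters $\sum|Z_t|$ by at most $|x|(1+\log n)$. The Efron–Stein inequality thus bounds its variance by $KnT\log^2n=o(n^2\log^4n)$.

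To find its mean, split each summand of $Z_t$ according to whether its modulus exceeds $\ell=\log^{3/2}n$. The small parts are independent and symmetric, with total variance at most $K\ell\log n=o(\log^4n)$. The large parts $Y_j$ are independent, and all vanish with probability at least $1-K\ell^{-1}\log n$. Restricting to the events that exactly one is nonzero gives

$$(1-o(1))\sum_jE|Y_j|\le E\Big|\sum_jY_j\Big|\le\sum_jE|Y_j|.$$

Because $E|\varepsilon_0|1(|\varepsilon_0|\le x)\sim\log x$, we have $jE|Y_j|=\log(n/j)+o(\log n)$, uniformly in $j\le n$. Therefore

$$\sum_{t=1}^nE|Z_t|=\sum_{j<n}\frac{n-j}j\log\frac nj+o(n\log^2n)\sim\tfrac12n\log^2n,$$

which proves (2.12).

Return to the untruncated innovations. Fix real $s,s'$, and put

$$z_t=\frac{sZ_t}{n\log^2n},\qquad \psi_t=E\{\exp(iz_t\varepsilon_t+is'\varepsilon_t^2/n^2)\mid\mathcal F_{t-1}\}.$$

We have $\max|z_t|\to_p0$, since $\max|Z_t|=O_p(n\log n)$. By A4, $1-Ee^{ix\varepsilon_0}\sim\pi|x|/2$ as $x\to0$, and $n(1-Ee^{is'\varepsilon_0^2/n^2})\to\kappa$, where $e^{-\kappa}=Ee^{is'S_0}$. The identity $1-ab=(1-a)+(1-b)-(1-a)(1-b)$ and the Cauchy–Schwarz inequality give, uniformly in $t$,

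$$1-\psi_t=\{\pi/2+o_p(1)\}|z_t|+\frac{\kappa+o(1)}n+O\big((|z_t|/n)^{1/2}\big).$$

By (2.10) with the coefficients cut off at lag $n$, $E|Z_t|^{1/2}\le K\log^{1/2}n$. The last terms therefore sum to $o_p(1)$, and (2.12) yields $\prod_t\psi_t\to_pe^{-\pi|s|/4-\kappa}$.

When a product of conditional characteristic functions of an adapted array converges in probability to a nonzero constant, the characteristic function of the row sum has the same limit [9]. Hence

$$\Big(\frac{\sum\varepsilon_tZ_t}{n\log^2n},\ \frac{\|\varepsilon\|_n^2}{n^2}\Big)\to_d(\pi V/4,S_0),$$

and (ii) follows from (2.8).

*Proof of (iii).* Put $X_t=\varepsilon_t/n^{1/\alpha}$, and choose $\beta\in(\alpha,1)$ with $\sum|b_j|^\beta<\infty$. For all $x>0$,

$$E|X_t|^\beta1(|X_t|\le x)\le Kx^{\beta-\alpha}/n.$$

We bound $\beta$th moments on the event $\max|X_t|\le M$, which has probability at least $1-KM^{-\alpha}$, using subadditivity of $x^\beta$. For the last $p$ elements of $n^{1-2/\alpha}Q_n$ the bound is $K_Mn^{\beta-1}\to0$. The first element is

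$$-\sum_{s<t}\frac{X_sX_t}{t/n-s/n}.$$

For the terms with $\min(|X_s|,|X_t|)\le\eta$, the bound is

$$K_M\eta^{\beta-\alpha}n^{-2}\sum_{s<t}\Big(\frac n{t-s}\Big)^\beta\le K_M\eta^{\beta-\alpha}.$$

The same bound holds for the Poisson series, because $\int_0^1\int_0^1|u-u'|^{-\beta}du\,du'<\infty$. Taking $\eta=M$ there proves absolute convergence. Also $E\sum X_t^21(|X_t|\le\eta)\le K\eta^{2-\alpha}$.

Only finitely many Poisson points have $|J_k|>\eta$, and their $U_k$ are distinct a.s. The contributions of the points with $|X_t|>\eta$ to the double sum and to $\sum X_t^2$ therefore converge jointly, by continuous mapping. Let $\eta\downarrow0$, then $M\to\infty$, and apply (2.8). ∎

## 3. Multivariate extension

Now let $x_t$, $u_t$ and $\varepsilon_t$ be $r\times1$ vectors, with

$$x_t=\Lambda(-\delta_0)\{u_t1(t>0)\},\qquad u_t=\Theta(L;\varphi_0)\varepsilon_t=\sum_{j\ge0}\Theta_j\varepsilon_{t-j},\tag{3.1}$$

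where $\Lambda(\delta)=\operatorname{diag}(\Delta^{\delta_1},\dots,\Delta^{\delta_r})$. Define

$$\varepsilon_t(\tau)=\Theta^{-1}(L;\varphi)\Lambda(\delta)x_t,\qquad \Sigma_n(\tau)=n^{-1}\langle\varepsilon(\tau),\varepsilon(\tau)\rangle_n.$$

Let $\hat\tau$ minimize $\det\Sigma_n(\tau)$ over $\mathcal I\times\Psi$, where $\mathcal I$ is any closed subset of $\mathbb R^r$ containing $\delta_0$. With $\Theta_*=\Theta(\cdot;\varphi_0)$, the analogue of (2.3) holds, the filter being

$$F_\tau=\Theta^{-1}(\cdot;\varphi)\Lambda(d)\Theta_*,\qquad d=\delta-\delta_0.$$

Large residuals no longer guarantee a large criterion, because $\Theta^{-1}$ mixes components that may nearly cancel. We must therefore also control the smallest eigenvalue of $\Sigma_n(\tau)$.

**A5.** (i) A1 holds for $\Theta$, with "nonzero" read as "nonsingular" and $\Theta(0;\varphi)=I_r$.

(ii) For some $0<\varsigma\le1$, $\|\Theta(\cdot;\varphi)-\Theta(\cdot;\tilde\varphi)\|_\infty\le K|\varphi-\tilde\varphi|^\varsigma$ on $\Psi$.

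(iii) The $\varepsilon_t$ are strictly stationary ergodic martingale differences, with finite positive definite covariance matrix $\Sigma_0$.

**A6.** A3(i) holds, A3(ii) holds for $\Theta$, (2.7) holds, and $\sum j|\Theta_j|^2<\infty$. With $D^{(k)}=\partial F_\tau/\partial\tau_k$ evaluated at $\tau_0$, the matrix $B$ with elements

$$B_{kl}=\sum_{j\ge1}\operatorname{tr}\big(\Sigma_0^{-1}D_j^{(k)}\Sigma_0D_j^{(l)\prime}\big)\tag{3.2}$$

is nonsingular.

**Theorem 3.1.** *Let (3.1) and A5 hold. Almost surely, $\hat\tau$ exists for all large $n$ and $\hat\tau\to\tau_0$. If A6 also holds, then*

$$n^{1/2}(\hat\tau-\tau_0)\to_dN(0,B^{-1}CB^{-1}),$$

*where $C$ is the covariance matrix of the vector $\xi_t$ with elements $\varepsilon_t'\Sigma_0^{-1}\sum_{j\ge1}D_j^{(k)}\varepsilon_{t-j}$. If $E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})=\Sigma_0$, then $C=B$.*

*Proof.* The argument given under A2(a) applies to vectors and shows that, a.s.,

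$$n^{-1}\langle L^je,L^ke\rangle_n\to1(j=k)\Sigma_0,\qquad j,k\ge0.\tag{3.3}$$

We shall also need

$$\liminf_n\ \inf_{|d|\le n^{1/2},\ \varphi\in\Psi}\lambda_{\min}\{\Sigma_n(\tau)\}>0\quad\text{a.s.}\tag{3.4}$$

*Proof of (3.4).* We combine a standard exponential martingale bound with a net. Given $\eta>0$, put

$$\zeta_t=\varepsilon_t1(|\varepsilon_t|\le M)-E\{\varepsilon_t1(|\varepsilon_t|\le M)\mid\mathcal F_{t-1}\},$$

with $M$ so large that $E|\varepsilon_t-\zeta_t|^2\le\eta^2$. For a unit vector $a$, the variable $p_t=a'\{\varepsilon_t(\tau)-\varepsilon_t\}$ is $\mathcal F_{t-1}$-measurable. Since $|\zeta_t|\le2M$, Hoeffding's lemma shows that

$$\exp\Big\{-\frac1{8M^2}\sum_{t=1}^n(2p_ta'\zeta_t+p_t^2)\Big\}$$

is a supermartingale. Hence

$$\Pr\big(\|a'\zeta+p\|_n^2<\|a'\zeta\|_n^2-\eta^2n\big)\le\exp\{-\eta^2n/(8M^2)\}.$$

The set of $(a,d,\varphi)$ with $|a|=1$, $|d|\le n^{1/2}$ and $\varphi\in\Psi$ has a net of mesh $\exp(-n^{2/3})$ with at most $\exp(Kn^{2/3})$ points. By the Borel–Cantelli lemma and the ergodic theorem, a.s. for large $n$, every net point satisfies

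$$\|a'\varepsilon(\tau)\|_n\ge\|a'\varepsilon\|_n-2\|\varepsilon-\zeta\|_n-\eta n^{1/2}\ge n^{1/2}\{\lambda_{\min}^{1/2}(\Sigma_0)-3\eta-o(1)\}.$$

Cauchy's estimate on $|z|=1-1/n$ bounds the first $n$ coefficients of $\Delta^{d_i}$, and their derivatives in $d_i$, by $Kn^{\sqrt n+1}$. By A5(ii), moving to the nearest net point therefore changes $\|a'\varepsilon(\tau)\|_n$ by at most

$$Kn^{\sqrt n+2}\exp(-\varsigma n^{2/3})\|u\|_n\to0.$$

Taking $\eta$ small proves (3.4).

*Proof of consistency.* Fix a realization satisfying (3.3) and (3.4). We have $\Sigma_n(\tau_0)\to\Sigma_0$. It suffices to show that, along any subsequence, points $\tau_n$ bounded away from $\tau_0$ have a further subsequence with

$$\liminf\det\Sigma_n(\tau_n)>\det\Sigma_0.\tag{3.5}$$

Indeed, the infimum outside any neighborhood of $\tau_0$ then eventually exceeds $\det\Sigma_n(\tau_0)$. There are three cases.

*Case 1: $\tau_n\to\tau\ne\tau_0$.* For an integer $D>|d|$, applying (2.1) to each linear combination of the residuals gives the matrix inequality

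$$\Sigma_n(\tau_n)\ge n^{-1}\langle g_\rho^DF_{\tau_n}e,\ g_\rho^DF_{\tau_n}e\rangle_n.$$

Use Lemma 1(i) and then let $\rho\uparrow1$. For every $j\ge1$, the left side of (3.5) is at least $\det\{\Sigma_0+(F_\tau)_j\Sigma_0(F_\tau)_j'\}$. This proves (3.5) unless $F_\tau\equiv I_r$. In that event $\Lambda(d)=\Theta(\cdot;\varphi)\Theta_*^{-1}$ is bounded with bounded inverse, so $d=0$ and $\varphi=\varphi_0$, which is excluded.

*Case 2: $|d_n|\to\infty$ and $|d_n|\le n^{1/2}$.* Write $u_i$ for the $i$th component sequence of $u$. By (2.1),

$$\operatorname{tr}\Sigma_n(\tau)\ge cn^{-1}\sum_{i=1}^r\|\Delta^{d_i}u_i\|_n^2.\tag{3.6}$$

Since $u=\Theta_*e$, Lemma 1(i) shows that the sample autocovariances of $u_i$ converge to the Fourier coefficients of a positive continuous function. Thus Lemma 2(i) applies, with $s_n^2=n$ and $N_n=\lceil n^{1/2}\rceil$, and the trace diverges. By (3.4), so does the determinant.

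*Case 3: $|d_n|>n^{1/2}$.* For a nonzero row vector $\psi\in\mathcal A$ and any $d$, the sequence $\psi\Lambda(d)u$ is not identically zero. Indeed, $G=\Delta^D\psi\Lambda(d)\Theta_*$ is a nonzero element of $\mathcal A$ for large $D$, so $n^{-1}\|Ge\|_n^2$ has a positive limit by Lemma 1(i). The functions $Y_i(z)=\sum_{t\ge1}u_{it}z^{t-1}$ therefore satisfy the hypothesis of Lemma 5.

Let $a_n$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_n(\tau_n)$. Along a subsequence, $\psi_n=a_n'\Theta^{-1}(\cdot;\varphi_n)$ has a nonzero limit in $\mathcal A$. Lemma 5 gives a further subsequence and a constant $K$ with

$$\lambda_{\min}\{\Sigma_n(\tau_n)\}\ge n^{-1}|d_n|^{-2K}\ge|d_n|^{-2K-2}.$$

By (3.6) and Lemma 2(ii), the largest eigenvalue grows faster than every power of $|d_n|$. The determinant again diverges, which completes the proof of (3.5).

*Proof of asymptotic normality.* Consistency, (3.3), and Lemmas 3 and 4 give

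$$n^{1/2}(\hat\tau-\tau_0)=-B^{-1}n^{-1/2}\sum_{t=1}^n\xi_t+o_p(1).$$

The conclusion follows as in Theorem 2.2. ∎

## 4. Further comments and extensions

(1) Under A1, A2(b) and A3, the estimate is $\sqrt n$-consistent for every symmetric innovation distribution, however irregular its tails. Conditioning on the $|\varepsilon_t|$ gives $\sum\varepsilon_t=O_p(\|\varepsilon\|_n)$, which is all that the derivation of (2.8) needs from A4. The same conditioning, with exchangeability, gives

$$E(|Q_n|^2/\|\varepsilon\|_n^4)\le\sum_j|m_j|^2/(n-1).$$

Finally, $\|\varepsilon\|_n^{-1}=O_p(n^{-1/2})$.

(2) For $\alpha\le1$, the limit in Theorem 2.3 is supported on a line. Every short memory parameter with a nonzero element in $\mathbf a$ inherits the rate of $\hat\delta$. An example is the autoregressive coefficient of a FARIMA$(1,\delta_0,0)$ model. For $\alpha<1$, this is slower by a power of $n$ than the rate $(n/\log n)^{1/\alpha}$ obtained in [11] when there is no memory parameter to estimate.

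(3) A nonzero innovation mean does not destroy consistency, because an arbitrarily small amount of overdifferencing removes it asymptotically. This explains the endpoint condition in A2(b), which cannot simply be dropped. With $\mathcal I=\{\delta_0\}$ and a first-order autoregression, $\hat\varphi$ is least squares without an intercept, and is in general inconsistent if the mean is nonzero.

(4) Our proof does not use (2.41) of [8], which asserts that a certain process is bounded away from zero over an interval. That step cannot hold as stated. The limiting Gaussian process is continuous and centred, and its values at two distinct points are not perfectly correlated, so it has a zero with positive probability. Theorem 2.1 confirms the conclusion of [8] by another route.

(5) We have kept $\Psi$ compact. We have not treated the time-varying unconditional variances of [4], the trends of [7], vector series with infinite variance, or the limit law for asymmetric innovations with $\alpha=1$.

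## 5. Technical lemmas

Lemmas 1(i), 2 and 5 are deterministic, and hold along any subsequence of $n$.

**Lemma 1.** *Let $y$ be a vector sequence such that, for a bounded sequence $\Gamma_n$ and all $j,k\ge0$,*

$$s_n^{-2}\langle L^jy,L^ky\rangle_n-1(j=k)\Sigma-\Gamma_n\to0.$$

*(i) Uniformly for $F,G$ in compact subsets of $\mathcal A$,*

$$s_n^{-2}\langle Fy,Gy\rangle_n-\sum_{j\ge0}F_j\Sigma G_j'-F(1)\Gamma_nG(1)'\to0.$$

*(ii) Suppose that the hypothesis holds in probability with $\Gamma_n=0$, and that $\|\Delta^{-1/4}y\|_n=O_p(s_n)$. Then $s_n^{-2}\langle Fy,Gy\rangle_n\to_p\sum F_j\Sigma G_j'$, uniformly for $\Delta^{1/5}F$ and $\Delta^{1/5}G$ in compact subsets of $\mathcal A$.*

*Proof.* For polynomials, (i) follows by linearity. By (2.1) and $\|y\|_n=O(s_n)$, all three terms are Lipschitz in $(F,G)$ on bounded sets, uniformly in $n$. A finite net of polynomials completes the proof.

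For (ii), part (i) and the subsequence criterion give the conclusion for $g_\rho F$ and $g_\rho G$. By (2.1), $\|Fy\|_n\le K\|\Delta^{-1/4}y\|_n$, and

$$\|(1-g_\rho)Fy\|_n\le K\|(1-g_\rho)\Delta^{1/20}\|_\infty\|\Delta^{-1/4}y\|_n.$$

The supremum norm on the right tends to zero as $\rho\uparrow1$. The corresponding bounds hold for the $\ell^2$ norms of the coefficients, since those of $\Delta^{-1/4}$ are square summable. ∎

**Lemma 2.** *Let $y$ be a real sequence, not identically zero.*

*(i) Suppose that $\limsup|y_t|^{1/t}\le1$ and that $y$ satisfies (2.5). Suppose also that, for a bounded sequence $\gamma_n$ and a positive continuous function $f$,*

$$s_n^{-2}\langle L^jy,y\rangle_n-\gamma_n\to\int_{-\pi}^\pi e^{ij\lambda}f(\lambda)\,d\lambda,\qquad j\ge0.$$

*Then $\|\Delta^{d_n}y\|_n/s_n\to\infty$ whenever $|d_n|\to\infty$.*

*(ii) For every positive integer $M$, $\|\Delta^dy\|_n\ge|d|^M$ once $n$ and $|d|$ are large enough.*

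*Proof.* Let $y_k$ be the first nonzero term. Then $(\Delta^dy)_{k+M+1}$ is a polynomial in $d$ of degree exactly $M+1$, which proves (ii).

For (i), put $I_n(\lambda)=|\sum_{t\le n}y_te^{it\lambda}|^2/(2\pi s_n^2)$. We have $\|y\|_n=O(s_n)$. Trigonometric approximation gives $\int hI_n-\gamma_nh(0)\to\int hf$ for every continuous periodic $h$. Hence $\liminf\int_JI_n>0$ for every arc $J$.

We construct functions $q_\pm\in\mathcal A$, smooth on the circle, with

$$\|q_\pm\|_\infty\le1,\qquad \|q_\pm\Delta^{\mp1}\|_\infty\le2/3,\qquad |q_\pm|=1\text{ on some arc}.$$

Choose smooth, even, positive periodic functions

$$\omega_+\le\min(2/3,\ |1-e^{i\lambda}|^{-1}),\qquad \omega_-\le\min(1,\ \tfrac23|1-e^{i\lambda}|^{-1}),$$

with $\omega_+=|1-e^{i\lambda}|^{-1}$ near $\pi$ and $\omega_-=1$ near $0$. If $\log\omega_\pm$ has Fourier coefficients $c_j^\pm$, then $H_\pm=\exp(c_0^\pm+2\sum_{j\ge1}c_j^\pm z^j)$ has modulus $\omega_\pm$ on the circle. Take $q_+=\Delta H_+$ and $q_-=H_-$.

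For $|d|\ge1$, let $q=q_\pm$ according to the sign of $d$, and let $l=\lceil|d|\rceil$. By (2.1),

$$\|q^ly\|_n\le(2/3)^{|d|}\|\Delta^dy\|_n.\tag{5.1}$$

Let $y^{(n)}$ be $y$ set to zero after time $n$. Since $|q|=1$ on an arc, Parseval's identity shows that the full $\ell^2$ norm of $q^ly^{(n)}$ is at least $cs_n$ for large $n$, uniformly in $l$.

On the circle, $q^l$ has Lipschitz constant at most $Kl$. Jackson's theorem [17] therefore provides a polynomial $P$ of degree at most $N_n$ with $\|q^l-P\|_\infty\le Kl/N_n$. The sequence $Py^{(n-N_n)}$ vanishes after time $n$. So the part of $q^ly^{(n)}$ after time $n$ has norm at most

$$\frac{Kl}{N_n}\|y\|_n+\Big(\sum_{t=n-N_n+1}^ny_t^2\Big)^{1/2}.$$

By (2.5) and (5.1), there is $\kappa\in(0,1/2)$ such that, for large $n$,

$$\|\Delta^dy\|_n\ge c(3/2)^{|d|}s_n,\qquad 1\le|d|\le\kappa N_n.\tag{5.2}$$

Now let $|d|>\kappa N_n$. Put $Y(z)=\sum_{j\ge0}y_{k+j}z^j$ and $F=\Delta^dY$, so that $F_j=(\Delta^dy)_{k+j}$. Choose $\rho_0\in(0,1/4]$ with $|Y(z)|\ge|y_k|/2$ for $|z|\le\rho_0$, and set $\rho=\rho_0\kappa N_n/|d|$. Then $\rho\le\rho_0$ and $\rho|d|\le n/8$.

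On $|z|=2\rho$ we have $|F|\le Ke^{4\rho|d|}\le Ke^{n/2}$. Cauchy's estimate gives

$$\sum_{j>n-k}|F_j|\rho^j\le Ke^{n/2}2^{k-n}\le K.$$

At $z=-\rho\operatorname{sign}(d)$, however, $|F(z)|\ge\frac12|y_k|e^{\rho|d|/2}$. Therefore

$$2\|\Delta^dy\|_n\ge\sum_{j\le n-k}|F_j|\rho^j\ge\tfrac12|y_k|e^{\rho_0\kappa N_n/2}-K.$$

By (2.5), the right side divided by $s_n$ diverges. Together with (5.2), this proves (i). ∎

The next two lemmas use the notation of Section 3. When $r=1$, we have $B=A$, and the vector $h_n$ below equals $\langle me,e\rangle_n/\|e\|_n^2$.

**Lemma 3.** *Let A5(i) and the vector versions of A3(i), (ii) hold, and let $\hat\tau\to_p\tau_0$. Suppose that*

$$s_n^{-2}\langle L^je,L^ke\rangle_n\to_p1(j=k)\Sigma_0\quad(j,k\ge0),\qquad \|\Delta^{-1/4}e\|_n=O_p(s_n),$$

*for some positive definite $\Sigma_0$ for which (3.2) is nonsingular. Then, with probability tending to one, $\hat\tau-\tau_0=-\{B^{-1}+o_p(1)\}h_n$, where*

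$$h_{nk}=\operatorname{tr}\{\langle e,e\rangle_n^{-1}\langle D^{(k)}e,e\rangle_n\}.$$

*Proof.* Take a small closed ball about $\tau_0$ on which $|d|\le1/10$. After multiplication by $\Delta^{1/5}$, the filter $F_\tau$ and its first two derivatives are continuous maps from this ball into $\mathcal A$. By Lemma 1(ii), $s_n^{-2}\langle F_\tau e,F_\tau e\rangle_n$ and its first two derivatives converge uniformly in probability to continuous limits.

Since $F_{\tau_0}\equiv I_r$ and $F_\tau(0)=I_r$, these limits at $\tau_0$ are, respectively,

$$\Sigma_0,\qquad 0,\qquad \sum_j\big(D_j^{(k)}\Sigma_0D_j^{(l)\prime}+D_j^{(l)}\Sigma_0D_j^{(k)\prime}\big).$$

The Hessian of $\log\det\Sigma_n$ is therefore $2B+o_p(1)$, uniformly on the segment from $\tau_0$ to $\hat\tau$. The gradient is $2h_n$ at $\tau_0$, and vanishes at $\hat\tau$ with probability tending to one. Integrate along the segment. ∎

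**Lemma 4.** *Let A5(i), A5(iii) and (2.7) hold, with $\sum j|\Theta_j|^2<\infty$. Then $\|\Delta^{-1/4}e\|_n=O_p(n^{1/2})$. If $D=F+G\log(1-z)$, with $F,G\in\mathcal A$ and $D(0)=0$, then*

$$\langle De,e\rangle_n=\sum_{t=1}^n\sum_{j\ge1}D_j\varepsilon_{t-j}\varepsilon_t'+o_p(n^{1/2}),$$

*and the sum on the right is $O_p(n^{1/2})$.*

*Proof.* By (2.1), $E\|v\|_n^2\le KE\|w\|_n^2\le K\sum j|\Theta_j|^2$. The first assertion follows from $E\|\Delta^{-1/4}\varepsilon\|_n^2\le Kn$ and $\|\Delta^{-1/4}v\|_n\le Kn^{1/4}\|v\|_n$.

On sequences of length $n$, $D$ has operator norm $O(\log n)$. Thus $\langle Dv,v\rangle_n=O_p(\log n)$. Each element of $\langle Dv,\varepsilon\rangle_n+\langle D\varepsilon,v\rangle_n$ has the form $\sum_{t\le n}a_t'\varepsilon_t$. Here the elements of $a_t$ lie in the closed linear span of those of $\varepsilon_s$, $s\le0$, and $E\|a\|_n^2=O(\log^2n)$. By (2.7) and the martingale property, this sum has variance $O(\log^2n)$.

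Finally, $\sum|D_j|^2<\infty$. By (2.7) again, each element of the displayed sum has variance $O(n)$. It differs from the corresponding element of $\langle D\varepsilon,\varepsilon\rangle_n$ by a term of variance at most $K\sum_{t\le n}\sum_{j\ge t}|D_j|^2=o(n)$. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_r$ be analytic near zero. Suppose that $\sum_i\psi_i\Delta^{d_i}Y_i\not\equiv0$ for every $d\in\mathbb R^r$ and every nonzero vector $\psi\in\mathcal A$. Let $\psi_n$ converge in $\mathcal A$ to a nonzero limit, and let $|d_n|\to\infty$. Then there are fixed $k$ and $K$ such that, along a subsequence, one of the first $k$ Taylor coefficients of $\sum_i\psi_{ni}\Delta^{d_{ni}}Y_i$ has modulus at least $|d_n|^{-K}$.*

*Proof.* We rescale repeatedly, in the spirit of Zalcman's method for normal families [16], and pass to subsequences without comment. Substitute $z=1-e^x$, and call the resulting function $H_n(x)$. Its first $k$ coefficients are fixed linear combinations of the first $k$ coefficients in $z$, so it suffices to prove the assertion for $H_n$.

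Consider representations

$$H_n(\rho_nx)=c_n\sum_{i=0}^qe^{\nu_{ni}x}G_{ni}(x)\tag{5.3}$$

with the following properties:

* $0<\rho_n\le1$, and $c_n\ge|d_n|^{-K}$ for some $K$;
* $\nu_{n0}=0$, $|\nu_{ni}|\le|d_n|$, and $|\nu_{ni}-\nu_{nj}|\to\infty$ for $i\ne j$;
* the analytic vector $G_n$ converges uniformly near zero to some $G\not\equiv0$.

One exists with $\rho_n=c_n=1$. To obtain it, add to $H_n$ a zero term with exponent $0$, and arrange that every difference of exponents converges or tends to $\pm\infty$. Group the terms whose differences converge. Factor one exponential out of each group, using exponent $0$ for the group containing the added term. By hypothesis, any group containing an index with $\lim\psi_{ni}\not\equiv0$ has a nonzero limit.

If $q\ge1$, we can reduce $q$. Put $h_n=\min_{i\ne j}|\nu_{ni}-\nu_{nj}|$, so that $h_n\to\infty$ and $h_n\le2|d_n|$. We may assume that a fixed pair attains the minimum. Write $G_n(x)=\sum_jg_{nj}x^j$, let $l$ be the order of vanishing of $G$ at zero, and set

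$$\tilde c_n=\max_{j\le l}|g_{nj}|h_n^{-j}\ge ch_n^{-l}.$$

By Cauchy's estimate, terms of degree above $l$ contribute $O(h_n^{-l-1})$ to $G_n(x/h_n)$ on bounded sets. Thus $G_n(x/h_n)/\tilde c_n$ converges locally uniformly to a nonzero vector $P$ of polynomials.

Replace $x$ by $x/h_n$ in (5.3), and group the exponents $\nu_{ni}/h_n$ as before. Each group has a limit $\sum_iP_i(x)e^{\mu_ix}$, where the $\mu_i$ differ from one another by at least one. Such a sum vanishes identically only if all its $P_i$ do, so some group has a nonzero limit. The minimizing pair falls in one group. We obtain a representation with smaller $q$, and with $\rho_n/h_n$ and $c_n\tilde c_n$ in place of $\rho_n$ and $c_n$.

After at most $r$ reductions, $q=0$. Then $H_n(\rho_nx)/c_n$ has a nonzero analytic limit. For some fixed $j$, the $j$th coefficient of $H_n$ therefore has modulus at least $c\,c_n\rho_n^{-j}\ge c|d_n|^{-K}$. Increasing $K$ completes the proof. ∎
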